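\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\GL}{\mathrm{GL}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tight Bounds for Conventional and Group Sparse Recovery\\
Without Polytope Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranjan and Vidyasagar showed that the group restricted isometry property (GRIP)
implies the group robust null space property (GRNSP). Their condition
specializes to the sharp bound $\delta_{tk} < \sqrt{(t-1)/t}$ of Cai and Zhang.
Their proof, like the later ones known to us, writes the tail of a vector as a
convex combination of sparse vectors and averages the isometry inequalities over
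the pieces. In this paper we give a half-page proof that needs no such
decomposition. It uses the isometry hypothesis on a single set of columns,
together with the Cauchy--Schwarz inequality. The proof also yields smaller
constants and removes the penalty for unequal group sizes. Along the way we
correct the rounding convention in the original statement.
\end{abstract}

\section{Introduction}

The aim of compressed sensing is to reconstruct a sparse vector $x \in \R^n$ from
measurements $y \approx Ax$, where $A \in \R^{m \times n}$ has far fewer rows than
columns. Under conventional sparsity, the nonzero entries of $x$ may lie anywhere.
Under group sparsity, they lie in a few blocks of a known partition. In both
settings, the restricted isometry property (RIP) is the condition usually verified
for random matrices, while the robust null space property (RNSP) is the one that
gives error bounds directly. The main theorem of Ranjan and Vidyasagar
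\cite[Theorem 3]{RV} passes from the first to the second. This paper makes two
contributions.
\begin{itemize}
\item We give a short, self-contained proof of that theorem. The idea is to test
the isometry on the groups where $(I - A^\top A)h_T$ is largest, where $h_T$ is
the dominant part of the vector $h$ under study. This one choice replaces the
polytope decomposition lemma and the averaging argument built on it.
\item The same proof gives a stronger result. The threshold $\sqrt{(t-1)/t}$
suffices whatever the group sizes are, and the $\ell_1$-norm in the conclusion can
be replaced by the smaller Group LASSO norm.
\end{itemize}

\section{Conventional Sparsity}

\subsection{Summary of Known Results}

Let $\delta_k$ be the least $\delta$ such that
$| \nm{Au}_2^2 - \nm{u}_2^2 | \le \delta \nm{u}_2^2$ for all $u$ with at most
$\lceil k \rceil$ nonzero entries. Cand\`es \cite{Candes} proved that
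$\ell_1$-norm minimization robustly recovers $k$-sparse vectors if
$\delta_{2k} < \sqrt{2}-1$. Andersson and Str\"omberg \cite{AS} raised the
threshold to $4/\sqrt{41}$. Both arguments cut the tail of the error vector into
consecutive blocks. Cai and Zhang \cite{CZ} obtained the condition
$\delta_{tk} < \sqrt{(t-1)/t}$ and showed that it is sharp for $t \ge 4/3$. Their
tool is the polytope decomposition lemma, which they prove by induction: if $s$ is
a positive integer, $\nm{v}_\infty \le \alpha$ and $\nm{v}_1 \le s\alpha$, then
$v$ is a convex combination of $s$-sparse vectors obeying the same two bounds.

In \cite{RV} this condition is shown to imply the RNSP for every $t>1$. The
shortest earlier proof of this implication that we know is that of Wang, Zhang and
Wang \cite[Lemma 2]{WZW}, which is written for low-rank matrices and is credited
there to the method of \cite{Ge}. It quotes the polytope lemma, forms two test
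vectors with tuned coefficients from each sparse piece, applies the RIP to all of
them, averages, and solves a quadratic inequality. The polytope lemma also
underlies the recent sharp results for the LASSO in \cite{RYZ}.

\subsection{Our Contributions}

We reach the same threshold without the polytope lemma, the test vectors or the
averaging. The resulting null space constant is that of \cite{WZW}, and the noise
constant is smaller; see Corollary \ref{cor:conv}.

\section{Group Sparsity}

\subsection{Literature Review}

Let $G_1, \ldots, G_g$ be a partition of $\{1,\ldots,n\}$ into groups. Write $x_S$
for the vector that agrees with $x$ on $S$ and vanishes elsewhere. The Group LASSO
norm is
\[
\nm{x}_{\GL} := \sum_{j=1}^g \nm{x_{G_j}}_2 ,
\]
and it satisfies $\nm{x}_{\GL} \le \nm{x}_1$. Eldar and Mishali \cite{EM} extended
the bound $\sqrt{2}-1$ to the minimization of this norm. Chen and Li \cite{CL}
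extended the bound $\sqrt{(t-1)/t}$, by proving a block version of the polytope
lemma. Ranjan and Vidyasagar \cite{RV} work with the $\ell_1$-norm and prove
another group version of that lemma. Their threshold is $\sqrt{(t-1)/t}$ for groups
of equal size, and it decreases as the sizes become more unequal.

\subsection{Our Contributions}

In our proof, groups cost nothing extra: absolute values of entries are simply
replaced by Euclidean norms of groups. Group sizes enter only in counting the
elements of one set.

Sections \ref{sec:group} and \ref{sec:conv} state the results. Section
\ref{sec:disc} relates them to earlier work, and Section \ref{sec:exam} gives two
examples. The proofs are in Section \ref{sec:proofs}, which can be read directly
after Section \ref{sec:group}.

\section{Main Results -- I: Group Sparse Recovery}\label{sec:group}

Throughout, $k$ is a positive integer. A set is \textbf{group $k$-sparse} if it is
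a union of groups and has at most $k$ elements. The largest and smallest group
sizes are $\dmax$ and $\dmin$, and $\kappa := \dmax/\dmin$. The next two notions
are those used in \cite{RV}.

\begin{definition}
The matrix $A$ has the \textbf{GRIP} of order $k$ with constant
$\delta \in (0,1)$ if
\[
(1-\delta)\nm{u}_2^2 \le \nm{Au}_2^2 \le (1+\delta)\nm{u}_2^2
\]
whenever $u$ is supported in a group $k$-sparse set.
\end{definition}

\begin{definition}
The matrix $A$ has the \textbf{$\ell_2$-GRNSP} of order $k$ with constants
$\rho \in (0,1)$ and $\tau > 0$ if, for every $h \in \R^n$ and every group
$k$-sparse set $S$,
\begin{equation}\label{eq:grnsp}
\nm{h_S}_2 \le \frac{\rho}{\sqrt{k}} \nm{h_{S^c}}_1
+ \frac{\tau}{\sqrt{k}} \nm{Ah}_2 .
\end{equation}
\end{definition}

\subsection{Group Robust Null Space Property}

For a real number $t>1$, put
\[
\bar{k} := k + \lceil (t-1)k \rceil \, \dmax , \qquad
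\nu := \sqrt{t(t-1)} - (t-1) \in (0,1/2).
\]
Here is the theorem to be reproved.

\begin{theorem}[Ranjan and Vidyasagar {\cite[Theorem 3]{RV}}]\label{thm:RV}
Let $A$ have the GRIP of order $\bar{k}$ with constant
\[
\delta < \bar{\delta}_G := \nu(1-\nu)
\left( \frac{\kappa\nu^2}{2(t-1)} + \frac12 - \nu + \nu^2 \right)^{-1} .
\]
Then $A$ has the $\ell_2$-GRNSP of order $k$ with $\rho_G = c_G/a < 1$ and
$\tau_G = b\sqrt{k}/a^2$, where the positive numbers $a, b, c_G$ are given by
\[
a^2 = \nu(1-\nu) - \delta \left( \tfrac12 - \nu + \nu^2 \right), \quad
b = \nu(1-\nu)\sqrt{1+\delta}, \quad
c_G^2 = \frac{\delta\kappa\nu^2}{2(t-1)} .
\]
\end{theorem}

\noindent\textbf{Remark on rounding.}
In \cite{RV} the order is printed as $[1+(t-1)\dmax]k$, rounded up to an integer.
This equals $\bar{k}$ whenever $(t-1)k$ is an integer, which the proof in
\cite{RV} tacitly assumes when it applies its Lemma 5. It also equals $\bar{k}$
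for every $t>1$ when $\dmax=1$. In general it is the number of groups $(t-1)k$
that must be rounded up. With the printed rounding the statement is false, as
Section \ref{sec:exam} shows.

\medskip
We obtain Theorem \ref{thm:RV} from the following stronger inequality.

\begin{theorem}\label{thm:main}
Let $s$ be a positive integer, and let $A$ have the GRIP of order $k + s\dmax$
with constant $\delta \in (0,1)$. Then, for every $h \in \R^n$ and every group
$k$-sparse set $S$,
\begin{equation}\label{eq:main}
\nm{h_S}_2 \le \frac{\delta}{\sqrt{1-\delta^2}} \cdot
\frac{\nm{h_{S^c}}_{\GL}}{\sqrt{s}}
+ \frac{\sqrt{1+\delta}}{1-\delta} \, \nm{Ah}_2 .
\end{equation}
\end{theorem}

Taking $s = \lceil (t-1)k \rceil$ and using $\nm{\cdot}_{\GL} \le \nm{\cdot}_1$
gives a threshold that does not depend on $\kappa$.

\begin{corollary}\label{cor:group}
If $A$ has the GRIP of order $\bar{k}$ with constant $\delta < \sqrt{(t-1)/t}$,
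then it has the $\ell_2$-GRNSP of order $k$ with
\begin{equation}\label{eq:const}
\rho = \frac{\delta}{\sqrt{(t-1)(1-\delta^2)}} < 1 , \qquad
\tau = \frac{\sqrt{k(1+\delta)}}{1-\delta} .
\end{equation}
\end{corollary}

\subsection{Error Bounds on the Residual Vector}

The recovery guarantee of \cite[Theorem 5]{RV} therefore holds under the weaker
hypothesis and with the constants \eqref{eq:const}.

\begin{corollary}\label{cor:err}
Let $A, \rho, \tau$ be as in Corollary \ref{cor:group}. Suppose that
$\nm{y-Ax}_2 \le \epsilon$, and let $\hat{x}$ minimize $\nm{u}_1$ subject to
$\nm{y-Au}_2 \le \epsilon$. Let $\sigma$ be the minimum of $\nm{x_{S^c}}_1$ over
group $k$-sparse sets $S$. Then, for $1 \le p \le 2$,
\[
\nm{\hat{x}-x}_p \le \frac{2}{1-\rho}
\left( 1 + \frac{\rho}{k^{1-1/p}} \right) (\sigma + \tau\epsilon)
+ \frac{2\tau\epsilon}{k^{1-1/p}} .
\]
\end{corollary}

\section{Main Results -- II: Conventional Sparse Recovery}\label{sec:conv}

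When the groups are singletons, $\bar{k} = \lceil tk \rceil$, and Corollary
\ref{cor:group} reads as follows.

\begin{corollary}\label{cor:conv}
Let $t>1$, and suppose that $\delta := \delta_{tk} < \sqrt{(t-1)/t}$. Then
\eqref{eq:grnsp} holds with the constants \eqref{eq:const}, for every
$h \in \R^n$ and every set $S$ with $|S| \le k$.
\end{corollary}

\section{Discussion of Our Contributions}\label{sec:disc}

\subsection{Group Sparsity}

Put $\psi = \sqrt{(t-1)/t}$. Then $\nu = \psi/(1+\psi)$ and
$t-1 = \psi^2/(1-\psi^2)$, and substitution gives
\[
\bar{\delta}_G = \frac{2t}{2t+\kappa-1} \sqrt{\frac{t-1}{t}} .
\]
Thus the case $\kappa=1$ of Theorem \ref{thm:RV} contains
\cite[Theorems 4 and 9]{RV}. For $\kappa>1$, the threshold in Corollary
\ref{cor:group} is strictly larger than $\bar{\delta}_G$. A threshold independent
of the group sizes was already known for Group LASSO norm minimization, with
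sparsity measured by the number of active groups \cite{CL}.

\subsection{Conventional Sparsity}

Here the threshold is due to \cite{CZ}, and the value of $\rho$ in
\eqref{eq:const} appears in \cite[Lemma 2]{WZW}. Our coefficient of $\nm{Ah}_2$ is
$(1+\delta)/2$ times the one given there. The contribution is mainly the proof,
several of whose ingredients are known.
\begin{itemize}
\item Pairing $Ah_T$ with $Ah$ is the approach of \cite{Candes}. Moving the large
entries of the tail into $T$ is taken from \cite{CZ,RV}.
\item The bound \eqref{eq:op} below is standard in the analysis of thresholding
algorithms \cite[Lemma 6.16]{FR}. The fact that the diagonal and off-diagonal
blocks of $I-A^\top A$ cannot both be extremal is also behind the constant
$4/\sqrt{41}$; see \cite{AS} and \cite[Theorem 6.13]{FR}.
\item The estimate \eqref{eq:tail} below is the greedy bound for a fractional
knapsack. It is the dual counterpart of the polytope lemma; compare the
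$k$-support norm and its dual in \cite{AFS}.
\end{itemize}
What we have not found elsewhere is the observation that the tail of $h$ has to be
tested against only one vector, $z = (I-A^\top A)h_T$, and that this already gives
the sharp threshold. For one vector it is enough to sort its groups. No
representation of the tail has to be constructed, and no duality theorem is used.

\section{Numerical Examples}\label{sec:exam}

\textbf{Size of the constants.}
Take $t=3/2$, as in the example of \cite{RV}, and $\delta = 0.4$. Then
$\bar{\delta}_G = \sqrt{3}/(\kappa+2)$, and the two results compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & threshold & $\rho$ & $\tau/\sqrt{k}$ \\
\hline
Theorem \ref{thm:RV}, $\kappa=1$ & 0.577 & 0.655 & 2.199 \\
Theorem \ref{thm:RV}, $\kappa=2$ & 0.433 & 0.926 & 2.199 \\
Corollary \ref{cor:group}, any $\kappa$ & 0.577 & 0.617 & 1.972 \\
\hline
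\end{tabular}
\end{center}

\noindent\textbf{Rounding of the order.}
Let $G_1 = \{1,2\}$, $G_2 = \{3,4\}$, $k=2$ and $t=5/4$, so that
$[1+(t-1)\dmax]k = 3$. A group $3$-sparse set contains at most one group. Hence
$A = [\, I_2 \;\; I_2 \,]$ has the GRIP of order $3$ with every
$\delta \in (0,1)$. However, for $h = (1,0,-1,0)$ and $S = G_1$, inequality
\eqref{eq:grnsp} reads $1 \le \rho/\sqrt{2}$, which fails for all $\rho<1$. So the
order $\bar{k}=4$ in Theorem \ref{thm:RV} cannot be replaced by $3$.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Group Robust Null Space Property}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\alpha = \nm{h_{S^c}}_{\GL}/s$ and $\eta_j = \nm{h_{G_j}}_2$. At most $s$
groups outside $S$ have $\eta_j > \alpha$. Say there are $s-q$ of them, and let
$T$ be their union with $S$. Define
\[
z = (I - A^\top A) h_T , \qquad \zeta_j = \nm{z_{G_j}}_2 .
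\]
Number the groups so that those outside $T$ are $G_1, \ldots, G_N$, with
$\zeta_1 \ge \cdots \ge \zeta_N$. Append empty groups if necessary, so that $N>q$.
Let $U = G_1 \cup \cdots \cup G_q$.

By the choice of $T$, we have $\eta_j \le \alpha$ for $j \le N$, and
$\sum_{j \le N} \eta_j \le s\alpha - (s-q)\alpha = q\alpha$. Therefore
\begin{equation}\label{eq:tail}
\begin{split}
\ip{z}{h_{T^c}} \le \sum_{j \le N} \zeta_j \eta_j
&\le \sum_{j \le q} (\zeta_j - \zeta_{q+1}) \eta_j
+ \zeta_{q+1} \sum_{j \le N} \eta_j \\
&\le \alpha \sum_{j \le q} \zeta_j
\le \alpha \sqrt{s} \, \nm{z_U}_2 .
\end{split}
\end{equation}

The set $T \cup U$ consists of $S$ and at most $s$ further groups. By the GRIP,
the principal submatrix of the symmetric matrix $I - A^\top A$ on this set has all
its eigenvalues in $[-\delta,\delta]$. Since $h_T$ is supported in this set,
\begin{equation}\label{eq:op}
\nm{z_T}_2^2 + \nm{z_U}_2^2 \le \delta^2 \nm{h_T}_2^2 .
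\end{equation}

Write $f = \nm{h_T}_2$, $w = \alpha\sqrt{s}$ and $e = \sqrt{1+\delta}\,\nm{Ah}_2$.
The GRIP gives $\ip{Ah_T}{Ah} \le fe$. By \eqref{eq:tail}, the Cauchy--Schwarz
inequality and \eqref{eq:op},
\begin{equation}\label{eq:key}
\begin{split}
f^2 = \ip{z}{h} + \ip{Ah_T}{Ah}
&\le \nm{z_T}_2 \, f + \nm{z_U}_2 \, w + fe \\
&\le \delta f \sqrt{f^2+w^2} + fe .
\end{split}
\end{equation}

Let $f_0 = \delta w/\sqrt{1-\delta^2}$, so that $f_0 = \delta\sqrt{f_0^2+w^2}$.
If $f > f_0$, divide \eqref{eq:key} by $f$ and use
$\sqrt{f^2+w^2} \le \sqrt{f_0^2+w^2} + (f-f_0)$ to get
$f \le f_0 + \delta(f-f_0) + e$. So in all cases
\[
\nm{h_S}_2 \le f \le f_0 + \frac{e}{1-\delta} ,
\]
which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:RV}]
Apply Theorem \ref{thm:main} with $s = \lceil (t-1)k \rceil$. Since
$\nm{\cdot}_{\GL} \le \nm{\cdot}_1$, it remains only to compare constants. The
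definitions give $a^2 - c_G^2 = \nu(1-\nu)(1 - \delta/\bar{\delta}_G) > 0$, so $a$
is well defined and $\rho_G < 1$. Next, $a^2 = (1+\delta)\nu(1-\nu) - \delta/2$
can be rewritten in two ways:
\begin{align*}
2\delta a^2 &= (1-\delta^2)\nu^2 - [(1+\delta)\nu - \delta]^2 , \\
a^2 &= (1-\delta)\nu(1-\nu) - \tfrac{\delta}{2}(1-2\nu)^2 .
\end{align*}
Dropping the subtracted squares, and using $s \ge (t-1)k/\kappa$, we obtain
\[
\frac{\rho_G^2}{k} \ge \frac{\kappa\delta^2}{(t-1)k(1-\delta^2)}
\ge \frac{\delta^2}{s(1-\delta^2)} ,
\qquad
\frac{\tau_G}{\sqrt{k}} = \frac{b}{a^2} \ge \frac{\sqrt{1+\delta}}{1-\delta} .
\]
Hence \eqref{eq:main} implies \eqref{eq:grnsp} with the constants $\rho_G$ and
$\tau_G$.
\end{proof}

The comparison uses only $s \ge (t-1)k/\kappa$. Theorem \ref{thm:RV} therefore
remains true with $\bar{k}$ lowered to $k + \lceil (t-1)k/\kappa \rceil \dmax$.

\subsection{Error Bounds on the Recovered Vector}

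\begin{proof}[Proof of Corollary \ref{cor:err}]
This is the usual argument \cite{FR,RV}, included for completeness. Let $S$ attain
$\sigma$, and put $h = \hat{x}-x$, so that $\nm{Ah}_2 \le 2\epsilon$. H\"older's
inequality and \eqref{eq:grnsp} give
\[
\nm{h_S}_p \le k^{1/p-1} \left( \rho \nm{h_{S^c}}_1 + 2\tau\epsilon \right),
\qquad 1 \le p \le 2 .
\]
From $\nm{x+h}_1 \le \nm{x}_1$ and the triangle inequality we get
$\nm{h_{S^c}}_1 \le \nm{h_S}_1 + 2\sigma$. Together with the case $p=1$ above,
this yields $\nm{h_{S^c}}_1 \le 2(\sigma+\tau\epsilon)/(1-\rho)$. Now substitute
both bounds into $\nm{h}_p \le \nm{h_S}_p + \nm{h_{S^c}}_1$.
\end{proof}

\section{Conclusions}

The implication from the GRIP to the GRNSP follows from one sorting step, one
operator norm bound and the Cauchy--Schwarz inequality. This proves the theorem of
\cite{RV} with smaller constants and no penalty for unequal groups, and it includes
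the sufficiency of the Cai--Zhang condition. For $t<4/3$ the sharp conventional
threshold is $t/(4-t)$ \cite{ZL}. That bound is covered neither by \cite{RV} nor
by our argument, and we do not know whether it has an equally direct proof.

\end{document}
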